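# ADMM without a saddle point in distributed model predictive control of continuous-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper examines whether the alternating direction method of multipliers (ADMM), in the distributed model predictive control scheme of Bestler and Graichen, needs the saddle point from which it is derived. It considers bounded-degree networks on a fixed horizon, with smooth nonlinear drift growing at most quadratically in the neighbor states, constant input matrices, compact convex input sets, and costs strongly convex in the input. For $N$ agents and penalty $\rho$, a saddle point exists for all but a fraction $O(N/\rho)$ of the initial states in a box, and this order is sharp. In contrast, above a penalty threshold independent of $N$ and of the state, ADMM converges locally to the global optimum, R-linearly in the supremum norm, at almost every state. At the same states, a penalty of order $N$ gives R-linear convergence to an extremal from every simulated trajectory. An example shows that ADMM can converge locally at almost every state although only an exponentially small fraction of states has even a local saddle point at the optimum.

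## 1 Introduction

In distributed model predictive control (DMPC), the agents of a network solve a common optimal control problem (OCP) by exchanging trajectories with their neighbors. Bestler and Graichen [1] use ADMM for this purpose in the case of state-coupled nonlinear systems in continuous time, and a related scheme underlies the software [2]. Their stability analysis assumes that the augmented Lagrangian has a saddle point [1, Assumption 3] and that ADMM converges to it at least R-linearly in the supremum norm [1, Assumption 6].

Both assumptions involve the same penalty $\rho$, and the scheme is meant to keep working when agents are added. This raises a question that does not seem to have been asked: *how must the penalty grow with the network for the saddle point to exist, and does ADMM need that much?*

Saddle points of nonconvex augmented Lagrangians are characterized by a second-order stability property of the perturbed optimal value [3]. Local versions for optimal control follow from coercivity assumptions [4]. In finite dimensions, second-order conditions hold generically when the cost and the constraints are perturbed [5]. In DMPC, however, only the initial state varies, whereas the dualized constraints are infinite-dimensional. Nondegeneracy of optimal trajectories is known for generic initial data or terminal costs [6–9], but these results do not bound the penalty in terms of the network size.

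Nonconvex ADMM is known to converge in finite dimensions when one of its two blocks is smooth [10, 11]. Here, one block contains the dynamics and input constraints, and the other is a subspace constraint. Local results for constrained blocks use second-order conditions and a penalty depending on the solution [12, 13]. In continuous time, [14] shows convergence to first-order conditions for systems that can be put in a consensus form with a central coordinator. Other DMPC schemes obtain guarantees by applying ADMM only to convex subproblems [15] or by changing the algorithm [16].

This contribution answers the question for the unmodified iteration of [1], under Assumptions 1 and 2 below.

- A saddle point exists outside a fraction $CN/\rho$ of the states (Theorem 1). The order is sharp (Theorem 3).
- For $\rho\ge C$ and almost every state, ADMM converges locally and R-linearly in $L^\infty$ to the global optimum. For $\rho\ge CN$ and the same states, it converges R-linearly to an extremal from every simulated trajectory (Theorem 2).
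- In a ring network with fixed $\rho$, the fraction of states with even a local saddle point at the optimum is exponentially small in $N$ (Theorem 3).

The constant $C$ does not depend on $N$. No short horizon, weak coupling, or second-order sufficient condition is assumed.

Several ideas are borrowed. Touching the value function from below to obtain nondegeneracy goes back to [6, 7], and the volume of the touching set is estimated by sliding paraboloids [17]. The merit function for ADMM is modeled on [18], and the rate follows the error bound method of [19]. The passage to $L^\infty$ uses the contraction of the Douglas–Rachford map for two subspaces [20].

Section 2 introduces the system class and the algorithm, and Section 3 collects properties of the centralized problem. Saddle points are treated in Section 4 and ADMM convergence in Section 5. Section 6 gives two examples, and Section 7 concludes the paper.

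The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty$. The norm and inner product of $L^2(0,T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Moreover, $\|y\|_{L^\infty}=\operatorname{ess\,sup}|y(\tau)|$ and $\|y\|_{\max}=\operatorname{ess\,sup}|y(\tau)|_\infty$.

## 2 System class and ADMM scheme

This section restates the setting of [1] and specifies the data on which the constants may depend.

### 2.1 Optimal control problem

Agent $i\in\{1,\dots,N\}$ has the dynamics

$$\dot x_i=g_i(x_i,v_i)+B_iu_i,\qquad x_i(0)=\xi_i,\qquad u_i\in U_i, \tag{1}$$

where $v_i$ stacks the states of the neighbors that influence it. Dropping the index denotes stacking over all agents. Thus $x\in\mathbb R^n$, and the coupling reads $v=Ax$ with a selection matrix $A$. Let $\mathcal U$ be the set of measurable controls with values in $U=\prod_iU_i$. The centralized OCP is

$$J^*(\xi)=\inf_{u\in\mathcal U}J(u,\xi),\qquad J(u,\xi)=V(x(T))+\int_0^Tl(x,u)\,d\tau, \tag{2}$$

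with $V=\sum_iV_i(x_i)$ and $l=\sum_il_i(x_i,u_i)$. The argument $\xi$ is omitted when it is fixed.

**Assumption 1.** The state and input dimensions of each agent, and its numbers of sending and receiving neighbors, are at most $D$. The sets $U_i$ are nonempty, compact and convex. The functions $g_i,l_i,V_i$ are $C^2$, with $l_i,V_i\ge0$ and $\nabla_u^2l_i\succeq mI$ for some $m>0$.

There is a nondecreasing function $K$ such that these functions and their first two derivatives are bounded by $K(a)$ for $|x_i|_\infty,|v_i|_\infty\le a$ and $u_i\in U_i$. Moreover, $B_i$ and $U_i$ are bounded by $K(1)$, and

$$|g_i(x_i,v_i)|\le K(a)(1+|v_i|^2)\qquad\text{for }|x_i|_\infty\le a\text{ and all }v_i. \tag{3}$$

The initial states range over $X=[-R_0,R_0]^n$ with $R_0\ge1$. Let $X^+=[-R_0-1,R_0+1]^n$.

**Assumption 2.** For all $\xi\in X^+$ and $u\in\mathcal U$, the coupled trajectory exists on $[0,T]$ and satisfies $\|x\|_{\max}\le R$.

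Both examples of [1] satisfy these assumptions. A constant is called *uniform* if it depends only on $T,D,m,K,R$, and hence not on $N$, $\xi$ or $\rho$. The letters $C,c>0$ denote uniform constants that may change from line to line.

### 2.2 Decomposition and ADMM iteration

The decomposition treats $v$ as a free input. For $w=(u,v)\in\mathcal U\times L^\infty$, let $x$ solve (1), put $y=(x,v)$, and let $\Phi(w)=\sum_i\Phi_i(w_i)$ be the resulting cost in (2). Pairs $w$ whose trajectory does not exist on $[0,T]$ are excluded.

With $Ez=(z,Az)$, consistency means that the residual $r=Ez-y$ vanishes. The augmented Lagrangian is

$$J_\rho(w,z,\mu)=\Phi(w)+\langle\mu,r\rangle+\tfrac\rho2\|r\|^2,\qquad z,\mu\in L^\infty.$$

A *saddle point* satisfies

$$J_\rho(w^*,z^*,\mu)\le J_\rho(w^*,z^*,\mu^*)\le J_\rho(w,z,\mu^*)\qquad\text{for all }w,z,\mu. \tag{4}$$

The ADMM iteration of [1] is

$$w^q=\arg\min_wJ_\rho(w,z^{q-1},\mu^{q-1}),\quad z^q=\arg\min_zJ_\rho(w^q,z,\mu^{q-1}),\quad \mu^q=\mu^{q-1}+\rho r^q. \tag{5}$$

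Let $P$ be the orthogonal projector onto the range of $E$, and let $P^\perp=I-P$. The projector averages each *block* formed by a state $x_j$ and its copies. Every update gives $P\mu^q=0$. We require $P\mu^0=0$, which holds for zero multipliers and for the warm start of [1].

In terms of $s^q=Ez^q+\mu^q/\rho$, the iteration becomes

$$w^q=\arg\min_w\ \Phi(w)+\tfrac\rho2\|y-s^{q-1}\|^2,\qquad s^q=Py^q+P^\perp(s^{q-1}-y^q). \tag{6}$$

The minimization splits into one OCP per agent.

## 3 Properties of the centralized problem

Both main results use the fact that an almost optimal control is nearly determined by one finite-dimensional vector, namely its state and adjoint at one end of the horizon.

Let $H(y,u,\lambda)=l(x,u)+\lambda^{\mathsf T}(g(y)+Bu)$. Its minimizer over $U$ is denoted by $\kappa(x,\lambda)$. By strong convexity, $\kappa$ has a uniform Lipschitz constant for $|x|_\infty\le R+1$.

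We call $(w,\lambda,\pi)$, with $\pi=(\pi_x,\pi_v)$, an *adjoint triple* if

$$-\dot\lambda=\nabla_xH-\pi_x,\qquad\lambda(T)=\nabla V(x(T)),\qquad\pi_v=\nabla_vH. \tag{7}$$

For $u\in\mathcal U$, let $x[u]$ be the coupled trajectory and $y[u]=Ex[u]$. Along this trajectory, (7) has exactly one solution with $P\pi=0$, denoted by $(\lambda[u],\mu[u])$. The function $\lambda[u]$ is the usual adjoint of (2). Define

$$p[u]=\lambda[u](0),\qquad\varepsilon[u]=J(u)-J^*,\qquad\omega[u]=\|u-\kappa(x[u],\lambda[u])\|.$$

A control is an *extremal* if $\omega[u]=0$, that is, if it satisfies the minimum principle.

**Lemma 1.** *There are uniform constants $\Lambda$, $r_0>0$ and $L\ge\max\{1,m,2\Lambda\}$ such that the following holds on $\mathcal U\times X^+$.*

*(a) $J\le LN$ and $\|\lambda[u]\|_{\max},\|\mu[u]\|_{\max}\le\Lambda$.*

*(b) The functions $x[u],\lambda[u],\mu[u]\in L^\infty$ and the gradient $(\nabla_uH,p[u])$ of $J$ are $L$-Lipschitz in $(u,\xi)\in L^2\times\mathbb R^n$.*

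*(c) Given $u$ and $r\in L^\infty$ with $\|r\|\le r_0$, exactly one pair $(v,z)$ has residual $r$. It satisfies*

$$\|x-x[u]\|_{L^\infty}+\|y-y[u]\|\le L\|r\|,\qquad\big|\Phi(w)-J(u)+\langle\mu[u],r\rangle\big|\le L\|r\|^2. \tag{8}$$

*(d) Consider two adjoint triples with the same $\xi$, both with $\|y\|_{\max}\le a$. Their differences satisfy*

$$\|\delta\lambda\|_{L^\infty}+\|\delta\pi\|\le C_a\big(\|\delta u\|+(1+\|\lambda\|_{\max})\|\delta y\|+\|P\delta\pi\|\big), \tag{9}$$

*where $\lambda$ is either of the two adjoints and $C_a$ is uniform for fixed $a$.*

**Proof.** See Appendix A.2. ∎

**Lemma 2.** *For $u,u'\in\mathcal U$,*

$$\langle\nabla_uJ(u),u'-u\rangle+\tfrac m4\|u'-u\|^2\ge-C\varepsilon[u],\qquad\omega[u]^2\le C\varepsilon[u]. \tag{10}$$

*For two pairs $(u,\xi),(u',\xi')$ and $\tau_0\in\{0,T\}$, the differences of the coupled trajectories and adjoints satisfy*

$$\|\delta u\|+\|(\delta x,\delta\lambda)\|_{L^\infty}\le C\big(|(\delta x,\delta\lambda)(\tau_0)|+\omega[u]+\omega[u']\big). \tag{11}$$

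**Proof.** Lemma 1(b), applied to $u+t(u'-u)$, gives

$$-\varepsilon[u]\le t\langle\nabla_uJ(u),u'-u\rangle+\tfrac L2t^2\|u'-u\|^2.$$

The choice $t=m/(2L)$ proves the first inequality. For $u'=\kappa(x[u],\lambda[u])$, strong convexity gives $\langle\nabla_uJ(u),u'-u\rangle\le-m\,\omega[u]^2$, which proves the second.

Substituting $u=\kappa(x,\lambda)$ into the coupled state and adjoint equations yields the *canonical system*. Its vector field has a uniform Lipschitz constant on the box $|x|_\infty\le R$, $|\lambda|_\infty\le\Lambda$. The pair $(x[u],\lambda[u])$ solves it up to a defect of $L^2$-norm at most $C\omega[u]$. Gronwall's inequality from $\tau_0$ and the Lipschitz property of $\kappa$ give (11). ∎

Lemma 2 implies a *compactness property*. Every sequence $(u_k,\xi_k)$ with $\omega[u_k]\to0$ has a subsequence along which $(\xi_k,p[u_k])$ converges. By (11), this subsequence converges in $L^2\times\mathbb R^n$, and its limit is an extremal. In particular, optimal controls exist, and every minimizing sequence accumulates at one.

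**Lemma 3.** *For almost every $\xi\in X$, the set $\mathcal U_{\rm ex}$ of extremals is finite, and there is a constant $C_\xi$, not necessarily uniform, with*

$$\operatorname{dist}_{L^2}(u,\mathcal U_{\rm ex})\le C_\xi\,\omega[u]\qquad\text{for all }u\in\mathcal U. \tag{12}$$

**Proof.** Extend the canonical vector field and $\nabla V$ from the above box to globally Lipschitz maps. Let $\Xi(\zeta)$ be the state at time $0$ of the solution with terminal value $(\zeta,\nabla V(\zeta))$. The map $\Xi:\mathbb R^n\to\mathbb R^n$ is Lipschitz. By Rademacher's theorem and the area formula [21], the points where $\Xi$ has no invertible derivative are mapped to a null set. Take $\xi$ outside this set.

Let $u^\circ$ be an extremal with end point $\zeta^\circ$, so that $\Xi(\zeta^\circ)=\xi$. For any $u$ with end point $\zeta$, Gronwall's inequality gives $|\Xi(\zeta)-\xi|\le C\omega[u]$. Since $\Xi'(\zeta^\circ)$ is invertible, $|\zeta-\zeta^\circ|=O(\omega[u])$ for $u$ near $u^\circ$. Then (11) gives $\|u-u^\circ\|=O(\omega[u])$.

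The extremals are therefore isolated, and by compactness there are finitely many. If (12) failed, there would be a sequence with $\omega[u_k]=o(\operatorname{dist}(u_k,\mathcal U_{\rm ex}))$. It would accumulate at an extremal, contradicting the local estimate. ∎

## 4 Existence of saddle points

The saddle point condition concerns arbitrary residual functions $r$. This section reduces it to a property of $J^*$ on the finite-dimensional state space.

For $M\ge L$, let $G_M$ be the set of $\xi\in X$ for which some $p\in\mathbb R^n$ satisfies

$$J^*(\xi')\ge J^*(\xi)+p^{\mathsf T}(\xi'-\xi)-\tfrac M2|\xi'-\xi|^2\qquad\text{for all }\xi'\in X^+. \tag{13}$$

**Lemma 4.** *For $\xi\in G_M$, the optimal control $u^*$ is unique, $p=p[u^*]$, and*

$$\|u-u^*\|^2\le CM\,\varepsilon[u]\qquad\text{for all }u\in\mathcal U. \tag{14}$$

*The set $G_M$ is compact, $p$ is Lipschitz on it, and $\operatorname{vol}G_M\ge(1-2nL/M)\operatorname{vol}X$.*

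**Proof.** For $|h|_\infty\le1$, Lemma 1(b) gives

$$J^*(\xi+h)\le J(u,\xi)+p[u]^{\mathsf T}h+\tfrac L2|h|^2. \tag{15}$$

Together with (13), this yields

$$\varepsilon[u]+(p[u]-p)^{\mathsf T}h+\tfrac{M+L}2|h|^2\ge0.$$

For an optimal $u^*$, it follows that $p=p[u^*]$. For general $u$, take $h=(p-p[u])/(M+L)$, which is allowed because $L\ge2\Lambda$. This gives $|p[u]-p|^2\le2(M+L)\varepsilon[u]$. Now (10) and (11) prove (14) and uniqueness. Since $p$ is bounded and $J^*$ is continuous, $G_M$ is compact.

Put $\phi=J^*+\frac M2|\cdot|^2$ and $\sigma(\xi)=M\xi+p(\xi)$. For $\xi_1,\xi_2\in G_M$, the point

$$\xi'=\xi_2-\frac{\sigma_2-\sigma_1}{M+L}=\frac{M\xi_1+L\xi_2}{M+L}-\frac{p_2-p_1}{M+L}$$

lies in $X^+$. Bound $\phi(\xi')$ from below by (13) at $\xi_1$. Bound it from above by (15) at $\xi_2$, which holds whenever $\xi_2+h\in X^+$. The result is

$$\phi(\xi_2)-\phi(\xi_1)-\sigma_1^{\mathsf T}(\xi_2-\xi_1)\ge\frac{|\sigma_2-\sigma_1|^2}{2(M+L)}.$$

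Adding the inequality with exchanged indices shows that $\sigma$ is $(M+L)$-Lipschitz.

Finally, let $|\zeta|_\infty\le R_0-\Lambda/M$, and let $\xi$ minimize $J^*+\frac M2|\cdot-\zeta|^2$ over $X^+$. Since $J^*$ is $\Lambda$-Lipschitz in each coordinate, $|\xi-\zeta|_\infty\le\Lambda/M$. Hence $\xi\in G_M$ and $\sigma(\xi)=M\zeta$. The image of $G_M$ under the $(1+L/M)$-Lipschitz map $\sigma/M$ thus contains all these $\zeta$. Therefore

$$\frac{\operatorname{vol}G_M}{\operatorname{vol}X}\ge\left(\frac{1-\Lambda/M}{1+L/M}\right)^n\ge1-\frac{2nL}M.\qquad∎$$

**Theorem 1.** *Under Assumptions 1 and 2, there is a uniform $C$ such that, for every $\rho>0$, the saddle point (4) exists and is unique on a compact subset of $X$ of volume at least*

$$\left(1-\frac{CN}{\rho}\right)\operatorname{vol}X.$$

*On this set, $(z^*,\mu^*)\in L^\infty$ is Lipschitz in $\xi$. In particular, almost every state has a saddle point for some finite penalty.*

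**Proof.** We may assume $\rho\ge CN$ with $C$ large, since the claim is otherwise void. Let $\xi\in G_M$ and $\mu^*=\mu[u^*]$. By (14) and Lemma 1(b), $\|\mu[u]-\mu^*\|^2\le CM\varepsilon[u]$. For $\|r\|\le r_0$, (8) gives

$$\begin{aligned}J_\rho(w,z,\mu^*)-J^*&\ge\varepsilon[u]-\|\mu[u]-\mu^*\|\,\|r\|+(\tfrac\rho2-L)\|r\|^2\\&\ge\tfrac12\varepsilon[u]+(\tfrac\rho2-CM)\|r\|^2.\end{aligned}$$

This is nonnegative for $M=c\rho$ with $c$ small. For $\|r\|>r_0$, the bound $\Phi\ge0$ and Lemma 1(a) give

$$J_\rho(w,z,\mu^*)-J^*\ge-LN-C\sqrt N\|r\|+\tfrac\rho2\|r\|^2>0.$$

Thus the optimal solution, with $z^*=x[u^*]$ and $\mu^*$, is a saddle point.

Conversely, the left inequality in (4) forces $r^*=0$. The right one, tested with $r=0$, forces $u^*$ to be optimal. Tested with $u=u^*$ and small $r$, it forces $\mu^*=\mu[u^*]$ by (8). This proves uniqueness. The volume bound follows from Lemma 4 and $n\le DN$. The Lipschitz property follows from Lemma 4, (11) and Lemma 1(b). ∎

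If $J^*$ is $C^2$ on $X^+$, then $G_M=X$ for large $M$. For this system class and large $\rho$, the saddle point assumption of [1] on $X$ is therefore a consequence of the smoothness of $J^*$, which [1] also assumes.

## 5 ADMM convergence

The convergence analysis does not use (4). It rests on a weaker inequality that holds for each agent separately, so that its constant does not grow with the network.

### 5.1 Preliminaries

Let $\Pi$ be the projector onto the $v$-components, and put

$$\pi^q=\rho(s^{q-1}-y^q),\qquad d^q=(x^q,-\pi_v^q/\rho).$$

Then $y^q=\Pi s^{q-1}+d^q$, and (6) reads

$$s^q=\mathcal Ts^{q-1}+(P-P^\perp)d^q,\qquad\mathcal T=P\Pi+P^\perp(I-\Pi). \tag{16}$$

These matrices act pointwise in time and blockwise, and $P-P^\perp$ is orthogonal. On a block with $k$ copies, both $P\Pi$ and $P^\perp(I-\Pi)$ have norm $\sqrt{k/(k+1)}$. They act on orthogonal subspaces and have orthogonal ranges, so

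$$|\mathcal T|\le c_0:=\sqrt{D/(D+1)}<1.$$

Consequently, if $\|s^0\|_{\max}\le R+1$ and $\|d^j\|_{\max}\le R+1$ for $j\le q$, then

$$\|s^q\|_{\max}\le R_1:=\frac{(D+1)(R+1)}{1-c_0}. \tag{17}$$

**Lemma 5.** *Let $(w,\lambda,\pi)$ be an adjoint triple with $\|y\|_{\max}\le R_1+1$, and let $\pi_i$ be the components of $\pi$ belonging to agent $i$. There is a uniform $C\ge1$ such that, for $\nu\ge C(1+\|\lambda\|_{\max}+\max_i\|\pi_i\|)$ and every $w'$,*

$$\Phi(w')-\Phi(w)-\langle\pi,y'-y\rangle\ge\langle\nabla_uH,u'-u\rangle+\tfrac m4\|u'-u\|^2-\tfrac\nu2\|y'-y\|^2. \tag{18}$$

*If $u=\kappa(x,\lambda)$, the first term on the right is nonnegative.*

**Proof.** See Appendix A.3. ∎

The next lemma shows that the agents' problems are well posed near the points

$$s[u]:=y[u]+\mu[u]/\rho,\qquad u\in\mathcal U.$$

**Lemma 6.** *There are uniform $c,C$ with the following property. Suppose that $\|s\|_{\max}\le R_1$ and that $\chi:=\|s-s[\bar u]\|+\rho^{-1/2}\le c$ for some $\bar u\in\mathcal U$. Then $\Phi(w)+\frac\rho2\|y-s\|^2$ has a unique global minimizer. It belongs to an adjoint triple with*

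$$\pi=\rho(s-y),\qquad u=\kappa(x,\lambda),\qquad\|x\|_{\max}\le R+1,\qquad\|\pi_v\|_{\max}\le\rho,$$

*and Lemma 5 applies to this triple with $\nu=C\rho\chi$.*

**Proof.** See Appendix A.4. ∎

### 5.2 Convergence results

**Theorem 2.** *Under Assumptions 1 and 2, there are uniform $\rho_0,\eta_0>0$ and a null set $\mathcal Z\subset X$ such that the following holds for all $\xi\in X\setminus\mathcal Z$ and $\rho\ge\rho_0$, with $P\mu^0=0$.*

*(a) Suppose that $\|s^0\|_{\max}\le R+1$ and, for some $u^0\in\mathcal U$,*

$$\eta^2:=\varepsilon[u^0]/\rho+\|s^0-s[u^0]\|^2\le\eta_0^2. \tag{19}$$

*Then the iteration (5) is uniquely defined, and $(u^q,z^q,\mu^q)$ converges R-linearly in $L^\infty$ to $(u^\circ,x[u^\circ],\mu[u^\circ])$ for an extremal $u^\circ$.*

*(b) The optimal control $u^*$ is unique. Put $z^*=x[u^*]$ and $\mu^*=\mu[u^*]$. For all initializations in an $L^\infty$-neighborhood of $(z^*,\mu^*)$,*

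$$\|(z^q-z^*,\mu^q-\mu^*)\|_{L^\infty}\le C_0\gamma^q\,\|(z^0-z^*,\mu^0-\mu^*)\|_{L^\infty}. \tag{20}$$

*The neighborhood, $C_0$ and $\gamma<1$ may depend on the network, $\xi$ and $\rho$.*

**Proof.** Let $\mathcal Z$ be the union of the null set of Lemma 3 and $X\setminus\bigcup_MG_M$. Write $\Delta$ for the difference between iterations $q$ and $q-1$, and define

$$a^q=E\Delta z^q,\qquad b^q=\Delta s^q=a^q+r^q,\qquad\mathcal L^q=\Phi(w^q)+\langle\mu^q,r^q\rangle.$$

Here $a^q$ lies in the range of $P$, while $\mu^q$ and $r^q=-P^\perp y^q$ lie in its kernel. Moreover, $\pi^q=\mu^q-\rho a^q$. The merit function is

$$\Psi^q=\mathcal L^q+\theta\rho\|b^q\|^2$$

with a uniform $\theta$ chosen below. Steps 1 and 2 concern iterates supplied by Lemma 6. Step 3 shows that all iterates are of this kind.

*Step 1: comparison with the coupled trajectory.* Suppose $\|b^q\|\le r_0$. Apply (8), and then (9) with the bounded adjoint $\lambda[u^q]$. Since $P\pi^q=-\rho a^q$, this gives

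$$\|x^q-x[u^q]\|_{L^\infty}+\tfrac1\rho\|\lambda^q-\lambda[u^q]\|_{L^\infty}+\tfrac1\rho\|\mu^q-\mu[u^q]\|+\|s^q-s[u^q]\|\le C\|b^q\|. \tag{21}$$

By (8) again, $|\mathcal L^q-J(u^q)|\le C_1\rho\|b^q\|^2$. For $\theta\ge C_1+1$, therefore,

$$J(u^q)+\rho\|b^q\|^2\le\Psi^q\le J(u^q)+2\theta\rho\|b^q\|^2. \tag{22}$$

*Step 2: descent.* Let $q\ge2$, and let $\nu\le\rho$ be admissible in Lemma 5 for iterates $q-1$ and $q$. We have

$$\Delta y^q=a^q-\Delta r^q,\qquad\Delta\pi^q=\rho(r^q-\Delta a^q),\qquad\|\Delta y^q\|^2\le\|b^q\|^2+\|\Delta b^q\|^2.$$

Inequality (18) at $w^q$ with $w'=w^{q-1}$ yields

$$\begin{aligned}\Delta\mathcal L^q&\le-\rho\|a^q\|^2+\rho\langle r^q,r^{q-1}\rangle-\tfrac m4\|\Delta u^q\|^2+\tfrac\nu2\|\Delta y^q\|^2\\&\le-\rho\|b^q\|^2+3\rho\|r^q\|^2+\rho\|\Delta b^q\|^2-\tfrac m4\|\Delta u^q\|^2+\tfrac\nu2\|\Delta y^q\|^2.\end{aligned} \tag{23}$$

Adding (18) in both directions gives $\langle\Delta\pi^q,\Delta y^q\rangle\ge-\nu\|\Delta y^q\|^2$. The left side equals $-\rho\langle b^q,\Delta b^q\rangle$, so

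$$\rho\|b^q\|^2-\rho\|b^{q-1}\|^2\le-\rho\|\Delta b^q\|^2+2\nu\|\Delta y^q\|^2. \tag{24}$$

Since $P^\perp\Delta\pi^q=\rho r^q$ and $P\Delta\pi^q=-\rho\Delta a^q$, inequality (9) gives

$$\rho\|r^q\|^2\le C_2\big(\rho^{-1}\|\Delta u^q\|^2+\nu\|\Delta y^q\|^2+\rho\|\Delta b^q\|^2\big). \tag{25}$$

Fix $\theta=\max\{C_1+1,3C_2+2\}$. Add $\theta$ times (24) to (23) and insert (25):

$$\Delta\Psi^q\le-(\rho-3\theta\nu)\big(\|b^q\|^2+\|\Delta b^q\|^2\big)-\Big(\frac m4-\frac{3C_2}\rho\Big)\|\Delta u^q\|^2.$$

If $6\theta\nu\le\rho$ and $\rho\ge24C_2/m$, this inequality and (24) imply

$$\Delta\Psi^q\le-\tfrac\rho2\|b^q\|^2-\tfrac m8\|\Delta u^q\|^2,\qquad\|b^q\|\le2\|b^{q-1}\|. \tag{26}$$

*Step 3: the iterates remain in the admissible range.* For small $\eta_0$ and large $\rho_0$, Lemma 6 applies to $s^0$. Put $e=y^1-y[u^0]$. Comparing $w^1$ with $(u^0,Ax[u^0])$ in (6) gives

$$\Phi(w^1)-J(u^0)-\langle\mu[u^0],e\rangle\le\rho\eta\|e\|-\tfrac\rho2\|e\|^2. \tag{27}$$

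By (18) and (10), the left side is at least $-C\varepsilon[u^0]-C\|e\|^2$. Hence $\|e\|\le C\eta$. Furthermore,

$$b^1=(P-P^\perp)e-P(s^0-s[u^0]),\qquad\mu^1-\mu[u^0]=\rho P^\perp(s^0-s[u^0])+\rho r^1.$$

Thus $\|b^1\|\le C\eta$ and $\|\mu^1-\mu[u^0]\|\le C\rho\eta$. The difference $\mathcal L^1-J(u^0)$ equals the left side of (27) plus $\langle\mu^1-\mu[u^0],r^1\rangle$. With (22), this proves the case $q=1$ of

$$\varepsilon[u^q]+\rho\|b^q\|^2\le\Psi^q-J^*\le C_3\rho\eta^2. \tag{28}$$

Assume that (28) holds up to $q-1$. By (17) and (21), Lemma 6 applies to $s^{q-1}$ with $\bar u=u^{q-1}$. It gives $\nu/\rho\le C(\eta+\rho^{-1/2})$, where $C$ does not depend on $q$. Choose $\eta_0,\rho_0$ so that the conditions for (26) hold and $2\sqrt{C_3}\,\eta_0\le r_0$. Then $\|b^q\|\le r_0$, and (22) and (26) prove (28) for $q$. All these choices are uniform.

*Step 4: linear rate in $L^2$.* From here on, $C'$ may depend on the network, $\xi$ and $\rho$. By (26) and (28), $b^q\to0$ and $\Delta u^q\to0$. Since $u^q=\kappa(x^q,\lambda^q)$, (21) gives $\omega[u^q]\le C\rho\|b^q\|$. By Lemma 3, $u^q$ converges to a single extremal $u^\circ$, and for large $q$,

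$$\|u^q-u^\circ\|\le C'\|b^q\|. \tag{29}$$

The minimum property of $u^q$ gives $\langle\nabla_uH(y^q,u^q,\lambda^q),u^q-u^\circ\rangle\le0$. By (21), this gradient differs from $\nabla_uJ(u^q)$ by at most $C\rho\|b^q\|$. Hence

$$J(u^q)-J(u^\circ)\le\langle\nabla_uJ(u^q),u^q-u^\circ\rangle+\tfrac L2\|u^q-u^\circ\|^2\le C'\|b^q\|^2.$$

By (22) and (26), $\Psi^q$ decreases to $J(u^\circ)$, and

$$0\le\Psi^q-J(u^\circ)\le C'(\Psi^{q-1}-\Psi^q).$$

So $\Psi^q-J(u^\circ)$ decays geometrically, and by (26) so does $\|b^q\|$.

*Step 5: linear rate in $L^\infty$.* The point $s[u^\circ]$ is stationary for (16) with $d=(x[u^\circ],-\mu_v[u^\circ]/\rho)$. Let a tilde denote the deviation from the values belonging to $u^\circ$. By (21), (29) and Lemma 1(b),

$$\|\tilde x^q\|_{L^\infty}+\|\tilde\lambda^q\|_{L^\infty}\le C'\|b^q\|.$$

Since $\pi_v=\nabla_vH$ and $\|\lambda[u^\circ]\|_{\max}\le\Lambda$, we have pointwise

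$$|\tilde d^q|\le|\tilde x^q|+\tfrac C\rho\big(|\tilde\lambda^q|+|\tilde y^q|\big),\qquad|\tilde y^q|\le|\tilde s^{q-1}|+|\tilde d^q|.$$

After a uniform increase of $\rho_0$, (16) yields

$$\|\tilde s^q\|_{L^\infty}\le\tfrac{1+c_0}2\|\tilde s^{q-1}\|_{L^\infty}+C'\|b^q\|. \tag{30}$$

Together with $Ez^q=Ps^q$, $\mu^q=\rho P^\perp s^q$ and $u^q=\kappa(x^q,\lambda^q)$, this proves (a).

For (b), uniqueness follows from Lemma 4. Take $u^0=u^*$ and $\rho_0\ge2\Lambda$. The hypotheses of (a) then hold near $(z^*,\mu^*)$, with $\eta=\|s^0-s[u^*]\|$. For small $\eta$, (28) and compactness imply that $u^*$ is the extremal nearest to $u^q$ for every $q\ge1$. Thus (29) holds from $q=1$ on. Step 4 and (28) give $\|b^q\|\le C'\gamma^q\eta$ for some $\gamma<1$, and (30) gives (20) after increasing $\gamma$. ∎

Condition (19) covers two initializations that require no knowledge of the solution. For $z^0=x[u^0]$ and $\mu^0=\mu[u^0]$, it holds if $\rho\ge C(1+\varepsilon[u^0])$. The penalty then only has to exceed a multiple of the initial suboptimality. For $z^0=x[u^0]$ and $\mu^0=0$, Lemma 1(a) shows that it holds for *every* $u^0\in\mathcal U$ once $\rho\ge CN$.

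Inequality (20) is a local form of [1, Assumption 6]. In both parts of the theorem, the stopping criterion of [1] is met after finitely many iterations if all $\xi_i\ne0$.

The states of an MPC loop are not drawn independently, so the loop might conceivably run into $\mathcal Z$. The following corollary excludes this for the centralized loop $\xi^{k+1}=x^*(\Delta t;\xi^k)$ with sampling time $\Delta t\in(0,T)$.

**Corollary 1.** *For almost every $\xi^0\in X$, the centralized loop is uniquely defined and avoids $\mathcal Z$ as long as it stays in $X$.*

**Proof.** Let $\xi,\xi'\in G_M$ have optimal controls $u,u'$, and let $\delta$ be the distance between their successor states. Exchange the parts of $u$ and $u'$ on $[\Delta t,T]$, and let $e$ be the $L^2$-distance between these parts.

The suboptimalities of the two new controls add up to a mixed second difference of the cost on $[\Delta t,T]$. By the estimates for Lemma 1(b) on that interval, this sum is at most $C\delta e$. Then (14) gives $e\le CM\delta$, so the end points of the two optimal trajectories differ by at most $CM\delta$. By (11) with $\tau_0=T$, also $|\xi-\xi'|\le CM\delta$.

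The successor map thus has a Lipschitz inverse on each $G_M$. Preimages of null sets are therefore null, and induction over $k$ completes the proof. ∎

## 6 Examples

Two analytical examples show that the dependence on $N$ and the growth condition in Theorem 1 are sharp. The first also separates Theorems 1 and 2.

### 6.1 Ring with controlled damping

Consider $N\ge2$ agents with $x_i=(\alpha_i,\beta_i)$, indices modulo $N$, and

$$\dot\alpha_i=-\alpha_i+u_i,\qquad\dot\beta_i=-(1+\alpha_{i-1}^2)\beta_i,\qquad|u_i|\le1. \tag{31}$$

Let $l_i=|x_i|^2+u_i^2$, $V_i=|x_i|^2$ and $T=1$. Assumptions 1 and 2 hold with data independent of $N$. The control $u=0$ gives $\dot V+l\le0$ everywhere, so the terminal cost also satisfies the Lyapunov condition of [1].

We speak of a *local saddle point at the optimum* if $u^*$ is optimal, $r^*=0$, and the right inequality in (4) holds in an $L^\infty$-neighborhood of $(w^*,z^*)$.

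**Theorem 3.** *For system (31), there are $R_0$ and $c>0$ such that, for all $N\ge2$ and $\rho\ge1$:*

*(a) The states with a saddle point lie in a set of volume at most $e^{-cN/\rho}\operatorname{vol}X$.*

*(b) The states with a local saddle point at the optimum lie in a set of volume at most $e^{-c_\rho N}\operatorname{vol}X$, where $c_\rho>0$ depends only on $\rho$.*

**Proof.** Both properties persist when $\rho$ increases, so we may assume $\rho\ge C$. As in Theorem 1, either property forces $\mu^*=\mu[u^*]$.

Let $u$ differ from $u^*$ for one agent only, so that $\|\mu[u]-\mu^*\|\le C$. Insert $r=(\mu[u]-\mu^*)/(\rho+2L)$ into (4) and use (8). This gives the necessary condition

$$\|\mu[u]-\mu^*\|^2\le2(\rho+2L)\,\varepsilon[u]. \tag{32}$$

At a local saddle point, (32) still holds for $u$ close to $u^*$ in $L^\infty$.

The cost and the multipliers split over the $N$ pairs $(\alpha_{i-1},\beta_i)$, each of which straddles two agents. Consider one pair $(\alpha,\beta)$ with control $u$ and initial value $(\alpha_0,\beta_0)$. Put

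$$\varphi(\tau)=2\int_0^\tau\alpha^2\,dt,\qquad S(f)=e^{-2}f(1)+\int_0^1e^{-2\tau}f\,d\tau,\qquad Q(u)=\|u\|^2+\|\alpha\|^2+\alpha(1)^2.$$

Its cost and the multiplier of the copy of $\alpha$ are

$$I(u)=Q(u)+\beta_0^2S(e^{-\varphi}),\qquad\mu_\alpha(\tau)=-4\alpha(\tau)\Big(\beta(1)^2+\int_\tau^1\beta^2\,dt\Big). \tag{33}$$

The second formula follows from $\frac d{d\tau}(\beta\lambda_\beta)=-2\beta^2$.

For $\alpha_0=0$, both $Q$ and $W(u):=S(\varphi)$ are quadratic forms on $L^2$. The form $Q$ is coercive, and $W$ is compact, nonnegative and nonzero. Hence $\beta_c^{-2}:=\max W/Q$ is attained at some $h\ne0$. Since $e^{-\varphi}\ge1-\varphi$,

$$I(u)-I(0)\ge Q(u)-\beta_0^2W(u). \tag{34}$$

The inequality is strict for $u\ne0$, and its right side is the second-order Taylor term of its left side. Set $R_0=\beta_c+2$.

(a) Let $\alpha_0=0$ and $\beta_0\in[\beta_c+1,\beta_c+2]$. Then $u=0$ is not optimal. Since $I$ is even, optimal controls come in pairs $\pm\hat u$. By (33), their multipliers $\mu_\alpha$ are opposite and nonzero. By compactness, their norm is at least some $b_0>0$ on the whole interval.

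Now move $\alpha_0$ slightly away from zero. Both controls $\pm\hat u$ have suboptimality at most $C|\alpha_0|$, and their multipliers remain at least $b_0$ apart. One of them is therefore at least $b_0/2$ away from $\mu^*_\alpha$. This contradicts (32) if $|\alpha_0|\le c/\rho$.

A saddle point thus requires all $N$ pairs to avoid a rectangle of relative area at least $c/\rho$. The remaining relative volume is at most $(1-c/\rho)^N$.

(b) At $(\alpha_0,\beta_0)=(0,\beta_c)$, (34) shows that $u=0$ is the unique optimal control and that $I''(0)[h,h]=0$. By (33), the derivative of $\mu_\alpha$ in direction $h$ is nonzero. After approximating $h$ by a bounded function,

$$\|\mu_\alpha'(u^*)h\|^2>(\rho+2L)\,I''(u^*)[h,h] \tag{35}$$

holds at $u^*=0$.

As $(\alpha_0,\beta_0)\to(0,\beta_c)$, all optimal controls tend to zero in $L^2$ by compactness, and then uniformly because $u^*=\kappa(x,\lambda)$. In some neighborhood of $(0,\beta_c)$, the input constraint is therefore inactive and (35) persists. There, $u=u^*+th$ violates (32) for small $t\neq0$. All $N$ pairs must avoid this neighborhood, which proves (b). ∎

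By part (a), a saddle point on half of $X$ requires $\rho\ge cN$, which matches Theorem 1. For fixed $\rho\ge\rho_0$ and large $N$, part (b) shows that at most states no multiplier makes the optimal solution even a local minimizer of the augmented Lagrangian. By Theorem 2(b), ADMM nevertheless converges locally to that solution at almost every state.

### 6.2 Superquadratic coupling

For $k>2$, consider

$$\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+|x_1|^{k-1}x_1+u_2,$$

with the same costs and input bounds. All assumptions hold except (3).

At a saddle point, minimality in $z_2$ makes the multiplier of $z_2-x_2$ vanish. The minimum principle for agent 2 then shows that its copy minimizes $\lambda_2|v|^{k-1}v$ plus a quadratic function over $v\in\mathbb R$. This forces $\lambda_2\equiv0$. From $-\dot\lambda_2=2x_2-\lambda_2$ it follows that $x_2\equiv0$, and then $u_2\equiv0$ and $x_1\equiv0$. Hence no state other than the origin has a saddle point, whatever the penalty.

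## 7 Conclusions

For the system class considered, the saddle point and the local R-linear convergence assumed in ADMM-based DMPC both hold at almost every state, but for different penalties. In the worst case, a saddle point on a fixed fraction of the states requires a penalty proportional to the number of agents. Local convergence to the global optimum requires only a penalty determined by the horizon and the agent-level bounds.

The rate and the neighborhood in Theorem 2(b) are not shown to be uniform in the state or the network size, and from a distant initialization the limit may be a nonoptimal extremal. Closed-loop stability of the prematurely stopped scheme is not addressed. These points, together with state constraints and state-dependent input matrices, are left for future work.

## A Appendix

### A.1 Auxiliary estimates

On a box $|y|_\infty\le a$, the Jacobians of the data have bounded entries and boundedly many nonzero entries per row and column. They and their transposes therefore have uniform operator norms for both $|\cdot|$ and $|\cdot|_\infty$. Below, $\delta$ denotes a primed quantity minus an unprimed one, and $\mathcal R_g,\mathcal R_l,\mathcal R_V$ denote first-order Taylor remainders at the unprimed point.

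For $|y_i|_\infty\le a$, $|\delta x_i|\le1$ and arbitrary $\delta v_i$,

$$|\mathcal R_{g_i}|\le C_a|\delta y_i|^2. \tag{36}$$

This is Taylor's theorem if $|\delta v_i|\le1$, and it follows from (3) otherwise.

For an adjoint triple and any $w'$ with the same initial state, integrating $\frac d{d\tau}(\lambda^{\mathsf T}\delta x)$ and using (7) gives

$$\Phi(w')-\Phi(w)-\langle\pi,\delta y\rangle-\langle\nabla_uH,\delta u\rangle=\mathcal R_V+\int_0^T\big(\mathcal R_l+\lambda^{\mathsf T}\mathcal R_g\big)\,d\tau. \tag{37}$$

This identity also holds for each agent separately.

Finally, let $\|y_i\|_{\max}\le R_1+1$. While $|\delta x_i|\le1$, (36) gives

$$\tfrac d{d\tau}|\delta x_i|^2\le C|\delta y_i|\big(|\delta y_i|+|\delta u_i|\big).$$

Since $U_i$ is bounded, there is a uniform $c_1>0$ such that

$$\|\delta y_i\|\le c_1\quad\Longrightarrow\quad\|\delta x_i\|_{L^\infty}^2\le C\|\delta y_i\|\big(\|\delta y_i\|+\|\delta u_i\|\big)\le\tfrac14. \tag{38}$$

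### A.2 Proof of Lemma 1

Equations (7) imply

$$-\dot\lambda=E^{\mathsf T}\nabla_yH-E^{\mathsf T}\pi,\qquad\pi_v=\nabla_vH,\qquad\pi_x=E^{\mathsf T}\pi-A^{\mathsf T}\pi_v, \tag{39}$$

where $E^{\mathsf T}\pi=E^{\mathsf T}P\pi$.

(a) Each agent's cost is bounded. For $P\pi=0$, Gronwall's inequality in $|\cdot|_\infty$ bounds $\lambda$, and (39) then bounds $\pi$.

(d) Pointwise,

$$|\delta\nabla_yH|\le C_a\big(|\delta u|+(1+|\lambda|_\infty)|\delta y|+|\delta\lambda|\big).$$

Also $|\delta\lambda(T)|\le C_a|\delta x(T)|\le C_a(\|\delta u\|+\|\delta y\|)$. Gronwall's inequality in (39) proves (9).

(b) Gronwall's inequality gives $\|\delta x\|_{L^\infty}\le C(\|\delta u\|+|\delta\xi|)$. The argument for (d) gives the same bound for $\delta\lambda$. The multiplier $\mu[u]$ is a Lipschitz function of $(x,\lambda)$, and $\nabla_uH=\nabla_ul+B^{\mathsf T}\lambda$. The usual adjoint formula identifies the gradient of $J$.

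(c) A pair $(v,z)$ has residual $r=(r_x,r_v)$ exactly when $z=x+r_x$ and $v=Ax+Ar_x-r_v$. This turns (1) into a differential equation for $x$. While $\delta x=x-x[u]$ satisfies $|\delta x|\le1$, summing (36) over the agents gives

$$|\delta\dot x|\le C\big(|\delta x|+|r|+|r|^2\big).$$

For small uniform $r_0$, the solution thus exists on $[0,T]$ and satisfies the first bound in (8). The second follows from (36) and (37) with $\delta u=0$ and $\pi=\mu[u]$, because $\langle\mu[u],\delta y\rangle=-\langle\mu[u],r\rangle$. ∎

### A.3 Proof of Lemma 5

It suffices to prove (18) for each agent. If $\|\delta y_i\|\le c_1$, then (36), (38) and Assumption 1 give

$$\begin{aligned}\mathcal R_{l_i}&\ge\tfrac m2|\delta u_i|^2-C|\delta x_i|\big(|\delta u_i|+|\delta x_i|\big),\\\lambda_i^{\mathsf T}\mathcal R_{g_i}&\ge-C\|\lambda\|_{\max}|\delta y_i|^2,\\\mathcal R_{V_i}&\ge-C\|\delta y_i\|\big(\|\delta y_i\|+\|\delta u_i\|\big).\end{aligned}$$

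Insert these bounds into (37) and apply Young's inequality.

If $\|\delta y_i\|>c_1$, use $\Phi_i(w_i')\ge0$. The remaining terms of (18) that do not contain $\nu$ are bounded in total by $C(1+\|\lambda\|_{\max}+\|\pi_i\|\|\delta y_i\|)$. This is at most $\frac\nu2\|\delta y_i\|^2$ if the constant in the lemma is large enough.

The last assertion is the first-order condition for the minimizer $\kappa$. ∎

### A.4 Proof of Lemma 6

We use the following facts about relaxed, that is, measure-valued controls [22]. Consider a free-end-point problem with compact control set and bounded dynamics, whose data are measurable in time, continuous in the control and $C^1$ in the state, with locally uniform bounds. Every minimizing sequence has a subsequence whose states converge uniformly to the state of an optimal relaxed control. At almost every time, this control is concentrated on the minimizers of the Hamiltonian.

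Fix an agent. Temporarily impose $|v_i|_\infty\le R_1+1$, and cut off $g_i$ smoothly outside $|x_i|_\infty\le R+1$. Any $w_i$ that is no worse than the one induced by $\bar u$ satisfies

$$\tfrac\rho2\|y_i-s_i\|^2\le C+\tfrac\rho2\|y_i[\bar u]-s_i\|^2\le C\rho\chi^2.$$

Hence $\|y_i-s_i\|$ and $\|y_i-y_i[\bar u]\|$ are at most $C\chi$. For small $\chi$, (38) gives $\|x_i\|_{\max}\le R+\frac12$, so the cutoff is inactive. The state of the optimal relaxed control inherits these bounds. Its adjoint therefore satisfies

$$\|\lambda_i\|_{L^\infty}\le C\big(1+\rho\|x_i-s_{x,i}\|\big)\le C\rho\chi.$$

The control-dependent part of the Hamiltonian is

$$l_i(x_i,u_i)+\lambda_i^{\mathsf T}B_iu_i+\lambda_i^{\mathsf T}g_i(x_i,v_i)+\tfrac\rho2|v_i-s_{v,i}|^2.$$

For small $\chi$, it is strongly convex in $(u_i,v_i)$ on the restricted control set. The relaxed control is therefore an ordinary one. Comparison with $v_i=s_{v,i}$ gives $|v_i-s_{v,i}|\le C\chi<1$, so the restriction on $v_i$ is inactive too.

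This yields (7) with $\pi=\rho(s-y)$ and $u=\kappa(x,\lambda)$, along with the stated bounds and $\|\pi_i\|\le C\rho\chi$. Lemma 5 thus applies with $\nu=C\rho\chi<\rho$. For every $w'$ of the unrestricted problem, it gives

$$\Phi(w')+\tfrac\rho2\|y'-s\|^2-\Phi(w)-\tfrac\rho2\|y-s\|^2\ge\tfrac m4\|u'-u\|^2+\tfrac{\rho-\nu}2\|y'-y\|^2.$$

Hence $w$ is the unique global minimizer. ∎

## References

1. A. Bestler, K. Graichen. Distributed model predictive control for continuous-time nonlinear systems based on suboptimal ADMM. *Optim. Control Appl. Methods* 40 (2019). Assumption numbers refer to arXiv:1706.09599.
2. D. Burk, A. Völz, K. Graichen. A modular framework for distributed model predictive control of nonlinear continuous-time systems (GRAMPC-D). arXiv:2010.12315.
3. R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM J. Control* 12 (1974).
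4. W. W. Hager. Multiplier methods for nonlinear optimal control. *SIAM J. Numer. Anal.* 27 (1990).
5. J. E. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4 (1979).
6. P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.
7. P. Cannarsa, H. Frankowska, T. Scarinci. Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. arXiv:1408.5354.
8. A. Bressan, M. Mazzola, K. T. Nguyen. Generic uniqueness and conjugate points for optimal control problems. arXiv:2501.10572.
9. S. Daudin, F. Delarue. Genericity of Polyak–Łojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486.
10. Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78 (2019).
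11. A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30 (2020).
12. S. M. Harwood. Analysis of the alternating direction method of multipliers for nonconvex problems. *Oper. Res. Forum* 2 (2021).
13. R. T. Rockafellar. Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. *Set-Valued Var. Anal.* 27 (2019).
14. M. Pierer von Esch, A. Völz, K. Graichen. Asynchronous ADMM for nonlinear continuous-time systems. *Optim. Control Appl. Methods* (2024).
15. G. Stomberg, A. Engelmann, M. Diehl, T. Faulwasser. Decentralized real-time iterations for distributed NMPC. arXiv:2401.14898.
16. M. Pierer von Esch, A. Völz, K. Graichen. Sensitivity-based distributed model predictive control for nonlinear systems under inexact optimization. arXiv:2406.03134.
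17. O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32 (2007).
18. M. Hong, D. Hajinezhad, M.-M. Zhao. Prox-PDA: the proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks. *Proc. ICML*, 2017.
19. Z.-Q. Luo, P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46 (1993).
20. H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory* 185 (2014).
21. L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.
22. J. Warga. *Optimal Control of Differential and Functional Equations.* Academic Press, 1972.
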